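\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\Pm}{\mathbb P_m}
\newcommand{\Pb}{\bar{\mathbb P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\ }

\begin{document}
\begin{center}
{\large\bf $4p$ estimating functions suffice: efficiency against every working model\\ for estimating equations with missing data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} We consider a $p$-dimensional parameter defined by estimating equations with data missing at random. When the working regression models are misspecified, different linear combinations of the parameter are best estimated by different models. We ask how many auxiliary functions one estimator needs in order to be as efficient as every model for every linear combination. We prove that $4p$ suffice. Any finite family of working models contains at most $4p$ members whose joint use gives a covariance matrix no larger than that of each member. For an arbitrary family and any $\varepsilon>0$, $4p$ scalar functions achieve this up to a factor $1+\varepsilon$. The number does not depend on $\varepsilon$, the size of the family, the number of equations or the dimension of the covariates, and its order is optimal. The result follows from a general selection theorem for arbitrarily correlated unbiased estimators. A selection of size $10p$ can be computed by semidefinite programming. We use it to construct a doubly robust, asymptotically normal estimator that competes with $\exp\{o(n)\}$ working models when the propensity model is correct.

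\medskip\noindent{\bf Keywords:} Doubly robust inference; Estimating equations; Intrinsic efficiency; Missing data; Moment selection; Volumetric spanner

\section{Introduction}

Many parameters in medicine and economics are defined by estimating equations (Hansen, 1982; Qin \& Lawless, 1994) whose variables are only partly recorded. Write $z=(x\T,y\T)\T$ for the full data. We have $n$ independent records $t_i=(x_i,\delta_iy_i,\delta_i)$, where $\delta_i$ indicates that $y_i$ is available. The target $\beta^*\in\R^p$ solves
\begin{equation}
E\{s(z,\beta^*)\}=0
\end{equation}
for a known function $s$ with $r\ge p$ components. The data are missing at random, so that $P(\delta=1|z)=\omega(x)$. For symmetric matrices, $A\le B$ means that $B-A$ is nonnegative definite.

The augmented estimator of Robins, Rotnitzky \& Zhao (1994), or RRZ estimator, combines a propensity model for $\omega(x)$ with a regression model for $E\{s(z,\beta)|x\}$. One correct model makes it consistent, and two make it attain the efficiency bound $\Sigma_0$ of Chen, Hong \& Tarozzi (2008). With many covariates, the regression can seldom be specified correctly or estimated well by smoothing (Robins \& Ritov, 1997). A realistic goal is then to do as well as the best estimator that the working models can produce. This property is known as intrinsic efficiency.

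For a scalar parameter, the goal is reached by choosing the member of the working model that minimizes the asymptotic variance; see Rubin \& van der Laan (2008), Cao, Tsiatis \& Davidian (2009) and Tan (2010). For a vector parameter there is usually no best member. Rotnitzky et al.\ (2012) obtained an efficiency guarantee for finitely many scalar functions of the parameter chosen by the analyst. Han \& Wang (2013) and Chan \& Yam (2014) calibrate on all members of a finite list of models, so the number of constraints grows with the list.

Building on Qin, Zhang \& Leung (2009), Liu, Yuan, Li \& Liu (2016) gave a doubly robust empirical likelihood (EL) estimator for general estimating equations. Under a correct propensity model, its entire covariance matrix is no larger than those of two competitors: the inverse probability weighted estimator and the RRZ estimator at the fitted regression. Their method accepts further auxiliary functions. Their Remark 3.1 observes that these help asymptotically but may hurt in finite samples if there are too many, and they add only a constant. This leads to the question studied here. How many auxiliary functions are needed to match the whole working family, for all linear combinations of $\beta^*$ at once? Taking the best model for each direction in a grid on the sphere gives only an approximate guarantee. The size of the grid is exponential in $p$ and diverges as the tolerance decreases.

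In this paper, we show that $4p$ functions suffice. The reason is a fact about least squares that is not restricted to missing data. From any finite collection of unbiased estimators of linear combinations of $\beta^*$, with any covariance matrix, one can select $4p$ whose generalized least squares combination is at least as precise as each estimator in the collection. The discarded estimators need not be redundant in the sense of Breusch et al.\ (1999). Together they may carry much more information, but none of them alone beats the selection.

For uncorrelated estimators, such a selection is a volumetric spanner. Hazan \& Karnin (2016) showed that spanners of size $O(p)$ exist, and Bhaskara, Mahabadi \& Vakilian (2023) obtained size $3p$ by locally maximizing a determinant. These are the closest mathematical results to ours. Estimators computed from one sample are correlated, however, and a spanner of size $3p$ then controls variances only up to a factor $3p$. Maximizing the determinant of the information can also fail, however many estimators are selected (Remark \ref{det}). To our knowledge, no bound depending on $p$ alone was known in the correlated case.

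Section 2 formulates the efficiency comparison. Section 3 gives the selection theorem, its consequences and an algorithm. Section 4 constructs the doubly robust estimator, and Section 5 concludes. Regularity conditions and proofs are collected in the Appendix.

\section{Efficiency of working models in missing data problems}

Let $\pi(x,\gamma)$ be a propensity model, fitted by maximum likelihood with score
\[
U_1(t,\gamma)=\frac{\delta-\pi(x,\gamma)}{\pi(x,\gamma)\{1-\pi(x,\gamma)\}}\,\frac{\partial\pi(x,\gamma)}{\partial\gamma}.
\]
Let $u(x,\beta,\alpha)$ be a regression model, fitted by solving $\sum_iU_2(t_i,\alpha)=0$. Denote the limits of the fitted parameters by $\gamma^*$ and $\alpha^*$. The propensity model is correct if $\pi(x,\gamma^*)=\omega(x)$. The regression model is correct if $u(x,\beta,\alpha^*)=E\{s(z,\beta)|x\}$ for all $\beta$. Put
\[
h=\delta/\pi-1,\qquad \varphi_1=\delta s/\pi,\qquad \varphi_2=\varphi_1-hu,\qquad F=E(\partial s/\partial\beta\T).
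\]
Inside expectations, omitted parameters take their starred values. We assume that $F$ has rank $p$, that $E(ss\T)$ is nonsingular, and that all estimating functions are square integrable. In Sections 2 and 3 the propensity model is correct.

For a vector $\xi(x)$ of auxiliary functions, let $g_\xi=(h\xi\T,U_1\T)\T$. Let $V(\xi)$ be the covariance matrix of the residual from the linear projection of $\varphi_1$ on $g_\xi$, and define
\begin{equation}\label{sig}
\Sigma(\xi)=\{F\T V(\xi)^{-1}F\}^{-1}=\min_{L,B:\ LF=I_p}\cov(L\varphi_1-Bg_\xi).
\end{equation}
The minimum exists in the matrix order by the Gauss--Markov theorem. Since $E(\varphi_1|z)=s$ and $E(g_\xi|z)=0$,
\begin{equation}\label{sand}
E(ss\T)\le V(\xi)\le E(\varphi_1\varphi_1\T).
\end{equation}
By Theorem 3.2 of Liu et al.\ (2016), their EL estimator with additional functions $a$ has asymptotic covariance $\Sigma(\xi)$ with $\xi=(u\T,a\T)\T$. This matrix is at most $\Sigma(a)$.

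A \emph{working family} is any collection $\{\xi_j:j\in\J\}$ of auxiliary vectors. It may consist of $(u\T(x,\beta^*,\alpha),1)\T$ for all values of $\alpha$ in a nonlinear model. It may also range over link functions or subsets of covariates. We seek a short vector $a$ such that
\begin{equation}\label{goal}
\Sigma(a)\le\Sigma(\xi_j)\qquad\mbox{for all } j\in\J.
\end{equation}
Each competitor in (\ref{goal}) already uses its own optimal projection coefficients and its own optimal weighting of the $r$ equations.

\begin{remark}\label{mean}
Let $s=y-\beta$ and let $\pi$ be constant. Then $\Sigma(\xi)$ equals $\cov(y)$ plus $\pi^{-1}-1$ times the residual covariance from regressing $y$ on $\xi$ and an intercept. Take independent random signs $x_1,x_2$, with $y=(2x_1+x_2,\,2x_1-x_2)\T$ and $\xi_j=x_j$. Both coordinates of $\beta^*$ are better estimated with $\xi_1$. For their difference, $\xi_1$ gives variance $4/\pi$ and $\xi_2$ gives variance $4$. Thus collecting the best model for each coordinate can miss (\ref{goal}) by an arbitrarily large factor.
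\end{remark}

\section{Selection of $4p$ estimating functions}

Let $e=(e_1,\ldots,e_N)\T$ have covariance matrix $\Omega$, where $e_j$ is unbiased for $c_j\T\beta^*$. Let $C$ be the $N\times p$ matrix with rows $c_j\T$. If $C\T T=I_p$, then $T\T e$ is unbiased for $\beta^*$ and has covariance $T\T\Omega T$. It uses only those $e_j$ for which the $j$th row of $T$ is nonzero. The following theorem is our main result.

\begin{theorem}\label{main}
Let $\Omega$ be any nonnegative definite $N\times N$ matrix, and let $C$ be any $N\times p$ matrix of rank $p$. There is an $N\times p$ matrix $T$ with at most $4p$ nonzero rows such that $C\T T=I_p$ and
\begin{equation}\label{dom}
c_j\T(T\T\Omega T)c_j\le\Omega_{jj},\qquad j=1,\ldots,N.
\end{equation}
\end{theorem}

The proof replaces selection by partial use. Suppose that independent noise of variance $1/w_j$ is added to $e_j$. With $W=\diag(w)$, put
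\begin{equation}\label{noisy}
A=W^{1/2}\Omega W^{1/2},\quad Y=W^{1/2}C,\quad \Gamma_w=Y\T(I+A)^{-1}Y,\quad q_j(w)=c_j\T\Gamma_w^{-1}c_j .
\end{equation}
Then $\Gamma_w$ is the information in the noisy estimators, and $q_j(w)$ is the resulting variance for $c_j\T\beta^*$. A fixed point argument gives weights for which, up to small errors, $q_j(w)\le\Omega_{jj}$ for all $j$, with equality for those in use. This resembles the optimality condition of Kiefer \& Wolfowitz (1960). We show that it forces $A-Y\Gamma_w^{-1}Y\T$ to be a nonnegative definite matrix of trace at most about $p$, minus a projection of rank $p$. That structure allows the noisy estimators to be replaced by $4p$ noiseless ones without loss of information.

The next corollary applies the theorem to the influence functions of any family of estimators of $\beta^*$.

\begin{corollary}\label{general}
Let $\psi_j$, $j\in\J$, be square integrable random $p$-vectors on one probability space. Suppose that the matrices $\Sigma_j=\cov(\psi_j)$ have a common positive definite lower bound.

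(i) For every $\varepsilon>0$ there are $k\le4p$, indices $j_1,\ldots,j_k$ and vectors $c_l,\tau_l\in\R^p$ such that $\sum_{l=1}^k\tau_lc_l\T=I_p$ and
\[
\cov\Big(\sum_{l=1}^k\tau_l\,c_l\T\psi_{j_l}\Big)\le(1+\varepsilon)\Sigma_j\qquad\mbox{for all }j\in\J.
\]

(ii) If $\J$ is finite, there are a set $S\subset\J$ with $|S|\le4p$ and matrices $L_i$, $i\in S$, summing to $I_p$, such that $\cov(\sum_{i\in S}L_i\psi_i)\le\Sigma_j$ for all $j\in\J$.
\end{corollary}

This answers the question of Section 2.

\begin{corollary}\label{missing}
Let $\{\xi_j:j\in\J\}$ be any working family.

(i) For every $\varepsilon>0$ there is a vector $a$ of at most $4p$ scalar functions, each a linear combination of the components of a single $\xi_j$, such that $\Sigma(a)\le(1+\varepsilon)\Sigma(\xi_j)$ for all $j\in\J$.

(ii) If $\J$ is finite, (\ref{goal}) holds with $a$ obtained by stacking at most $4p$ members of the family.
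\end{corollary}

Applying part (ii) to all $k$-tuples of members shows that $4kp$ models dominate every estimator that combines $k$ models.

\begin{remark}\label{lower}
The order $p$ is optimal, and the constant is optimal within a factor of about two. Choose $N=2p-1$ vectors $c_j$ of equal length with $\sum_jc_jc_j\T=I_p$, for example a harmonic frame. Then $\|c_j\|^2=p/N>1/2$. In Remark \ref{mean}, take $y=\sum_jc_jx_j$ with independent signs $x_j$, and let $\xi_j=x_j$. If model $j$ is omitted, (\ref{goal}) requires $I_p-c_jc_j\T\ge c_jc_j\T$, which is false. Hence all $2p-1$ models are needed.

The factor $1+\varepsilon$ in Corollary \ref{general}(i) cannot be removed. For $p=1$, take $\psi_j=\eta_0+\eta_j/j$, $j\ge1$, with independent standard normal $\eta_j$. Every finite combination with weights summing to one has variance greater than $1=\inf_j\Sigma_j$.
\end{remark}

\begin{remark}\label{det}
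A subset that maximizes the determinant of the information can violate (\ref{dom}), whatever its size $k\ge3$. Let $p=3$. For $(\beta^*_2,\beta^*_3)$, take three independent estimators of unit variance, with the contrasts of Remark \ref{lower} in $\R^2$. For $\beta_1^*$, take independently
\[
e_i=\beta_1^*+\sum_{l=1}^k(i\sigma)^l\eta_l,\qquad i=1,\ldots,k.
\]
Vandermonde matrices are nonsingular, so an unbiased combination of $l$ of these can cancel $\eta_1,\ldots,\eta_{l-1}$ but not also $\eta_l$. Its smallest variance is of exact order $\sigma^{2l}$. For small $\sigma$, the determinant criterion therefore spends $k-2$ places on $\beta_1^*$ and omits one of the first three estimators. That estimator is not dominated.
\end{remark}

The fixed point can be replaced by convex optimization at the cost of a larger constant. Suppose that $\Omega$ is positive definite, and rescale $e_j$ and $c_j$ so that $\Omega_{jj}=1$. Define
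\[
f(w)=\log\det(I+A),\qquad \nu_j(w)=\partial f/\partial w_j=\{(\Omega^{-1}+W)^{-1}\}_{jj}.
\]
Given $0<\varepsilon<1$, start from $w^\circ_j=2/\varepsilon$ and solve
\begin{equation}\label{sdp}
\min_{w\ge0}\ \sum_j\nu_j(w^\circ)w_j\qquad\mbox{subject to}\qquad(1+\varepsilon)\Gamma_w\ge c_jc_j\T,\quad j=1,\ldots,N.
\end{equation}
If $f(w^\circ)-f(w)\ge10^{-3}$, replace $w^\circ$ by $w$ and repeat. Otherwise apply to $w$ the greedy selection in the proofs of Lemmas \ref{barrier} and \ref{round}. The successive linearization of $f$ is the log-determinant device of Fazel, Hindi \& Boyd (2003).

\begin{theorem}\label{alg}
Problem (\ref{sdp}) is a semidefinite program, and it is solved at most $1+10^3N\log(1+2/\varepsilon)$ times. The procedure returns a matrix $T$ with at most $10p$ nonzero rows such that $C\T T=I_p$ and $c_j\T(T\T\Omega T)c_j\le(1+\varepsilon)\Omega_{jj}$ for all $j$.
\end{theorem}

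\begin{remark}\label{stable}
The guarantee is stable under estimation of $\Omega$, without eigenvalue conditions. Suppose that $\tilde\Omega\ge0$ and $\max_{i,j}|\tilde\Omega_{ij}-\Omega_{ij}|\le\zeta$. Every $v$ with $k$ nonzero entries satisfies $|v\T(\tilde\Omega-\Omega)v|\le k\zeta\|v\|^2$. Hence Theorem \ref{main}, applied to $\tilde\Omega+4p\zeta I$, gives $c_j\T(T\T\Omega T)c_j\le\Omega_{jj}+(4p+1)\zeta$ for all $j$.
\end{remark}

\section{Efficient and doubly robust estimator with selected functions}

In this section, the functions are selected from the data, and either model may be misspecified. Write $\theta=(\gamma\T,\alpha\T)\T$, $\vartheta=(\beta\T,\theta\T)\T$, $U=(U_1\T,U_2\T)\T$ and $g_j=g_{\xi_j}$. The $\xi_j$ are known functions of $x$; any dependence on $\beta$ is absorbed into the index $j$. Let $\Pm$ denote the average over a pilot sample consisting of the first $m$ records, and $\Pb$ the average over the others. For a tuning constant $\rho\in(0,1)$, let $\J_\rho\subset\J$ index a finite $\rho$-net of the family in the supremum norm.

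\paragraph{Step 1.} On the pilot sample, compute $\tilde\theta$, the RRZ estimator $\tilde\beta$ and $\tilde F=\Pm\,\partial\varphi_2/\partial\beta\T$. All pilot averages are evaluated at $\tilde\vartheta$. List as $e_1,\ldots,e_N$ the functions
\[
e_l=k_l\T\varphi_1-b_l\T g_{j_l},
\]
where $j_l\in\J_\rho$, the vector $(k_l,b_l)$ has norm at most $1/\rho$, and its entries are multiples of $\rho$. Apply Theorem \ref{alg} with $\varepsilon=\rho$, contrasts $c_l=\tilde F\T k_l$, and $\Pm(ee\T)+\rho I$ in place of $\Omega$. If $\tilde F$ has rank less than $p$, select nothing.

\paragraph{Step 2.} Let $G(t,\vartheta)$ stack $hu$ and the selected functions $b_l\T g_{j_l}$, of which there are at most $10p$. Put $\tilde D=\Pm\{\delta\pi^{-1}(s-u)G\T\}$ and
\[
B=\tilde D\{\Pm(GG\T)+\rho^2I\}^{-1}\,1(\|\tilde D\|>\rho^2),\qquad \varphi=\varphi_2-BG .
\]

\paragraph{Step 3.} On the remaining records, compute $\hat\theta$ and $\hat\beta_{RRZ}$. With all averages evaluated at these values, let $\hat F=\Pb\,\partial\varphi/\partial\beta\T$ and
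\[
\hat V=\Pb\Big\{\varphi-\Big(\Pb\frac{\partial\varphi}{\partial\theta\T}\Big)\Big(\Pb\frac{\partial U}{\partial\theta\T}\Big)^{-1}U\Big\}^{\otimes2},
\]
where $v^{\otimes2}=vv\T$. Define
\begin{equation}
\hat\Sigma=(\hat F\T\hat V^{-1}\hat F)^{-1},\qquad\hat\beta=\hat\beta_{RRZ}-\hat\Sigma\hat F\T\hat V^{-1}\,\Pb\varphi .
\end{equation}

We use a ridge correction in place of EL weights because the selected functions may be nearly collinear. As in Liu et al.\ (2016), robustness rests on the fact that $G$ depends on a record only through $(x,\delta)$.

Let $\J(R)$ be the set of $j$ for which the projection of $\varphi_1$ on $g_j$ can be written as $B_jg_j$ with $\|B_j\|\le R$. If the matrices $E(g_jg_j\T)$ are uniformly nonsingular, then $\J(R)=\J$ for some $R$. In the following theorem, the distribution, the dimension of $x$ and the working family may all change with $n$.

\begin{theorem}\label{dr}
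Assume conditions C1--C4 in the Appendix.

(i) If either the propensity model or the regression model is correct, then
\[
n^{1/2}\hat\Sigma^{-1/2}(\hat\beta-\beta^*)\stackrel d\longrightarrow N(0,I_p).
\]

(ii) If the propensity model is correct, then for every fixed $R$,
\[
\hat\Sigma\le\Sigma(\xi_j)+o_p(1)I_p\qquad\mbox{uniformly over } j\in\J(R).
\]

(iii) If both models are correct, then $\hat\Sigma=\Sigma_0+o_p(1)$.
\end{theorem}

\begin{remark}
Sequences $m$ and $\rho$ satisfying C4 exist whenever $\log|\J_\rho|=o(n)$ for each fixed $\rho$. It is enough to let $\rho$ and $m/n$ decrease slowly. This covers lists of $\exp\{o(n)\}$ models, and uniformly Lipschitz models with $o(n)$ parameters in a ball of fixed radius. The dimension of $G$ stays at most $r+10p$. If Theorem \ref{main} is used in Step 1, it stays at most $r+4p$.
\end{remark}

\section{Conclusion}

For a scalar parameter, one well-chosen working model is as efficient as any other in a finite family. We have shown that for a $p$-dimensional parameter, $4p$ well-chosen models are as efficient as any other for all linear combinations at once. The same number of scalar functions handles an infinite family to any accuracy. The selection can be made from the data while retaining double robustness and valid Wald inference. Corollary \ref{general} uses only influence functions, so it also applies to the choice of instruments or other moment conditions.

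We have not determined the exact number of models required, which lies between $2p-1$ and $4p$. Theorem \ref{dr} is a first-order result for bounded estimating functions, and the finite-sample choice of $m$ and $\rho$ has not been studied.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The following conditions are used only for Theorem \ref{dr}. All bounds in them are uniform in $n$.

\medskip\noindent{\bf Regularity Conditions}

\noindent C1: The records are independent and identically distributed. The dimensions of $\vartheta$, $s$ and $\xi_j$ are fixed, and $\vartheta^*$ is interior to a convex parameter space. The $\xi_j$ are uniformly bounded. So are $s$, $u$, $\pi$, $U_2$ and their first three derivatives in $\vartheta$. The function $\pi$ is bounded away from 0 and 1.

\noindent C2: $E(U)=0$. The smallest singular values of $F$, $E(ss\T)$ and $E(\partial U/\partial\theta\T)$ are bounded away from zero. So is that of the covariance matrix of $\varphi_2-E(\partial\varphi_2/\partial\theta\T)\{E(\partial U/\partial\theta\T)\}^{-1}U$.

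\noindent C3: On each subsample, the estimator of $\theta$ solves its estimating equations with probability tending to one. Its error and that of the RRZ estimator are $O_p(m^{-1/2})$ on the pilot sample and $O_p(n^{-1/2})$ on the remaining sample.

\noindent C4: $\rho\to0$, $m/n\to0$ and $\{\log|\J_\rho|+\log(1/\rho)\}/(m\rho^8)\to0$.

\medskip
The first three lemmas are deterministic. We use the notation (\ref{noisy}).

\begin{lemma}\label{decomp}
Let $w\ge0$ be such that $\Gamma_w$ is nonsingular. There are an orthogonal projection $P$ of rank $p$ and a matrix $\Delta\ge0$ with $\Delta P=0$ such that
\begin{equation}\label{key}
A=Y\Gamma_w^{-1}Y\T+\Delta-P .
\end{equation}
Moreover,
\begin{equation}\label{traces}
\tr\Delta=p+\sum_jw_j\{\Omega_{jj}-q_j(w)\},\qquad \tr\{\Delta(I+\Delta)^{-1}\}\le\tr\{A(I+A)^{-1}\},
\end{equation}
and $q_j(w)\le\Omega_{jj}+1/w_j$ whenever $w_j>0$.
\end{lemma}

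\pf{Lemma \ref{decomp}}
Let $X=(I+A)^{-1}Y$, let $P$ be the projection onto its range, and put $D=I+A-Y\Gamma_w^{-1}Y\T$. Then $DX=0$. Completing the square gives, for every $v\in\R^N$,
\[
v\T Dv=\min_{b\in\R^p}(v-Xb)\T(I+A)(v-Xb)\ge\min_{b\in\R^p}\|v-Xb\|^2=v\T(I-P)v .
\]
Hence $\Delta=D-(I-P)$ is nonnegative definite, satisfies $\Delta P=0$, and obeys (\ref{key}). Taking traces in (\ref{key}) gives the first part of (\ref{traces}).

Next, $D=(I-P)D(I-P)\le(I-P)(I+A)(I-P)$, so $\Delta\le(I-P)A(I-P)$. The ordered eigenvalues of $\Delta$ are therefore at most those of $A$, which gives the second part. The last claim follows from $D_{jj}\ge0$. \hfill$\Box$

\medskip
The next proof adapts the lower barrier argument of Batson, Spielman \& Srivastava (2012). Each step restricts a quadratic form to a hyperplane, where their argument adds a matrix of rank one.

\begin{lemma}\label{barrier}
Let $P$ be an orthogonal projection of rank $p$ on $\R^N$. Let $\Delta\ge0$ satisfy $\Delta P=0$ and $\tr\{\Delta(I+\Delta)^{-1}\}\le\tau$, where $\tau>0$. Put $k=\lceil(\sqrt p+\sqrt\tau)^2\rceil$. There is an $N\times p$ matrix $Z$ with at most $k$ nonzero rows such that $Z\T(P-\Delta)Z$ is positive definite.
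\end{lemma}

\pf{Lemma \ref{barrier}}
Let $Q=P+\Delta$, and let $f_1,\ldots,f_N$ be the columns of $Q^{1/2}=P+\Delta^{1/2}$. Thus $\sum_jf_jf_j\T=Q$. Define
\[
M_\ell=I-P+\Delta+\ell Q .
\]
If $M_\ell$ is positive definite on a subspace $\mathcal U$, let $\Phi(\mathcal U,\ell)$ be the sum of the eigenvalues of the form $Q$ relative to the form $M_\ell$ on $\mathcal U$.

Put $\ell_0=(p/\tau)^{1/2}$ and $\kappa=(1+\ell_0)/k$. The matrix $M_{\ell_0}$ is positive definite. If $d_i$ are the eigenvalues of $\Delta$, then
\[
\Phi(\R^N,\ell_0)=\frac p{\ell_0}+\sum_i\frac{d_i}{1+d_i+\ell_0d_i}<\frac p{\ell_0}+\tau=\frac{(\sqrt p+\sqrt\tau)^2}{1+\ell_0}\le\frac1\kappa .
\]

\emph{Claim.} Suppose that $M_\ell$ is positive definite on $\mathcal U$ and that $\Phi:=\Phi(\mathcal U,\ell)<1/\kappa$. Then, for some $j$, $M_{\ell-\kappa}$ is positive definite on $\mathcal U\cap f_j^\perp$ and $\Phi(\mathcal U\cap f_j^\perp,\ell-\kappa)\le\Phi$.

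To prove the claim, let $\lambda_i\ge0$ be the eigenvalues whose sum is $\Phi$. Since $\kappa\lambda_i<1$, the form $M_{\ell-\kappa}=M_\ell-\kappa Q$ is positive definite on $\mathcal U$. The eigenvalues of $Q$ relative to it are $\mu_i=\lambda_i/(1-\kappa\lambda_i)$. Put $\Phi'=\sum_i\mu_i$. If $\Phi'=0$, any $j$ will do. Otherwise let $\bar\mu=\sum_i\mu_i^2/\Phi'$. Jensen's inequality with weights $\mu_i/\Phi'$ gives
\[
\Phi=\sum_i\frac{\mu_i}{1+\kappa\mu_i}\ge\frac{\Phi'}{1+\kappa\bar\mu},\qquad\mbox{so that}\qquad\Phi'-\Phi\le\kappa\Phi\bar\mu\le\bar\mu .
\]
Let $H=\sum_iv_iv_i\T$, where the $v_i$ form an $M_{\ell-\kappa}$-orthonormal basis of $\mathcal U$. Then $\tr(QH)=\Phi'$ and $\tr(QHQH)=\sum_i\mu_i^2$. If $Hf_j\neq0$, the subspace $\mathcal U\cap f_j^\perp$ is the $M_{\ell-\kappa}$-orthogonal complement of $Hf_j$ in $\mathcal U$. Therefore
\[
\Phi(\mathcal U\cap f_j^\perp,\ell-\kappa)=\Phi'-\frac{f_j\T HQHf_j}{f_j\T Hf_j}.
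\]
Over all $j$, the numerators sum to $\sum_i\mu_i^2$ and the denominators sum to $\Phi'$. Both vanish when $Hf_j=0$. Hence some ratio is at least $\bar\mu$, and the claim follows.

Apply the claim $k$ times, starting from $(\R^N,\ell_0)$ and choosing the largest ratio each time. Let $S$ be the set of chosen indices and $\mathcal V$ the span of $\{f_j:j\in S\}$. The final value of $\ell$ is $-1$, and $M_{-1}=-J$ with $J=2P-I$. Thus $J$ is negative definite on $\mathcal V^\perp$.

The form $J$ has exactly $p$ positive eigenvalues. Since $J^2=I$, the $J$-orthogonal complement of $\mathcal V^\perp$ is $J\mathcal V$. By Sylvester's law of inertia, $J$ is positive definite on a $p$-dimensional subspace of $J\mathcal V$. The same is true of $\mathcal V$, because $(Jv)\T J(Jv)=v\T Jv$. Write a basis of this subspace of $\mathcal V$ as $Q^{1/2}Z$, where the rows of $Z$ vanish outside $S$. The identity $Q^{1/2}JQ^{1/2}=P-\Delta$ completes the proof. \hfill$\Box$

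\begin{lemma}\label{round}
In Lemma \ref{decomp}, suppose that $\tr\{\Delta(I+\Delta)^{-1}\}\le\tau$, where $\tau>0$. There is a matrix $T$ with at most $\lceil(\sqrt p+\sqrt\tau)^2\rceil$ nonzero rows such that $C\T T=I_p$ and $T\T\Omega T\le\Gamma_w^{-1}$.
\end{lemma}

\pf{Lemma \ref{round}}
Take $Z$ from Lemma \ref{barrier}. By (\ref{key}),
\[
(Y\T Z)\T\Gamma_w^{-1}(Y\T Z)=Z\T AZ+Z\T(P-\Delta)Z .
\]
The right side is positive definite, so $Y\T Z$ is nonsingular. The right side is also at least $Z\T AZ$. Hence $T=W^{1/2}Z(Y\T Z)^{-1}$ has the required properties. \hfill$\Box$

\pf{Theorem \ref{main}}
Fix $\varepsilon>0$, and choose $0<\eta<1/\varepsilon$ with $\eta\tr\Omega\le1/N$. On the cube $[\eta,1/\varepsilon]^N$, the matrix $\Gamma_w$ is nonsingular and each $q_j$ is continuous. Map $w$ to the point of the cube nearest to the vector with entries $w_j+q_j(w)-\Omega_{jj}$. By Brouwer's theorem, this map has a fixed point $w$. At that point,
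\[
w_j>\eta\ \Longrightarrow\ q_j(w)\ge\Omega_{jj},\qquad w_j<1/\varepsilon\ \Longrightarrow\ q_j(w)\le\Omega_{jj}.
\]
The second implication and the last claim of Lemma \ref{decomp} give $q_j(w)\le\Omega_{jj}+\varepsilon$ for all $j$. The first implication and (\ref{traces}) give $\tr\Delta\le p+\eta\tr\Omega\le p+1/N$. Since $d/(1+d)$ is concave and increasing in $d\ge0$,
\[
\tr\{\Delta(I+\Delta)^{-1}\}\le\frac{N\tr\Delta}{N+\tr\Delta}\le\frac{Np+1}{N+p+1/N}\le p .
\]
Lemma \ref{round} with $\tau=p$ now gives a matrix $T$ with at most $4p$ nonzero rows, such that $C\T T=I_p$ and $c_j\T(T\T\Omega T)c_j\le\Omega_{jj}+\varepsilon$ for all $j$.

There are finitely many sets of rows, so one set $S$ occurs along a sequence $\varepsilon\to0$. Consider all matrices $T$ that vanish outside $S$ and satisfy $C\T T=I_p$. By the Gauss--Markov theorem, which allows a singular $\Omega$, one of them minimizes $T\T\Omega T$ in the matrix order. This minimizer satisfies (\ref{dom}). \hfill$\Box$

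\pf{Corollary \ref{general}}
The set $\mathcal C=\bigcup_j\{c:c\T\Sigma_jc\le1\}$ is bounded and contains a ball of some radius $r_0>0$ about the origin. For small $\eta$, choose a finite $\eta$-net $c_1,\ldots,c_N$ of $\mathcal C$ that lies in $\mathcal C$ and spans $\R^p$. Choose $j_l$ with $c_l\T\Sigma_{j_l}c_l\le1$.

Apply Theorem \ref{main} to the covariance matrix of the variables $c_l\T\psi_{j_l}$. Let $\tau_l\T$ be the rows of $T$, and put $\Sigma=T\T\Omega T$. The seminorm $(c\T\Sigma c)^{1/2}$ is at most 1 on the net. If $\sigma$ is its supremum on $\mathcal C$, then it is at most $\sigma\|c\|/r_0$ everywhere. Hence $\sigma\le1+\sigma\eta/r_0$. For small $\eta$ this gives $\sigma^2\le1+\varepsilon$, which is (i).

If $\J$ is finite, one set $S$ of at most $4p$ indices occurs in (i) along a sequence $\varepsilon\to0$. The Gauss--Markov combination of $\{\psi_i:i\in S\}$ then satisfies (ii). \hfill$\Box$

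\pf{Corollary \ref{missing}}
Let $\psi_j=L_j\varphi_1-B_j'g_{\xi_j}$ attain the minimum in (\ref{sig}). By (\ref{sand}), Corollary \ref{general} applies. In its part (i), write
\[
c_l\T B'_{j_l}g_{\xi_{j_l}}=ha_l(x)+v_l\T U_1,
\]
where $a_l$ is a linear combination of the components of $\xi_{j_l}$. The combined vector has the form $L\varphi_1-Bg_a$, with $LF=\sum_l\tau_lc_l\T L_{j_l}F=I_p$. By (\ref{sig}), its covariance is at least $\Sigma(a)$. This proves (i). Part (ii) follows in the same way from Corollary \ref{general}(ii). \hfill$\Box$

\pf{Theorem \ref{alg}}
The Woodbury identity gives
\[
\Gamma_w=C\T W(I+\Omega W)^{-1}C=C\T\Omega^{-1}C-C\T\Omega^{-1}(\Omega^{-1}+W)^{-1}\Omega^{-1}C .
\]
Thus $\Gamma_w$ is concave in $w$, and a Schur complement turns each constraint of (\ref{sdp}) into a linear matrix inequality. The constraints say that $\Gamma_w$ is nonsingular and that the convex functions $q_j$ are at most $1+\varepsilon$. By Lemma \ref{decomp}, the starting point is strictly feasible. A minimizer exists because the feasible set is closed and all $\nu_j(w^\circ)$ are positive.

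Initially $f\le N\log(1+2/\varepsilon)$ by Hadamard's inequality, and always $f\ge0$. This bounds the number of iterations.

Consider the last iteration, and write $\nu^\circ=\nu(w^\circ)$ and $\nu=\nu(w)$. Let $1+\chi_i$ be the eigenvalues of $(\Omega^{-1}+W^\circ)^{-1}(\Omega^{-1}+W)$. Since $w^\circ$ is feasible, $\sum_i\chi_i=\sum_j\nu_j^\circ(w_j-w_j^\circ)\le0$. Therefore
\[
\sum_i\{\chi_i-\log(1+\chi_i)\}\le f(w^\circ)-f(w)<10^{-3}.
\]
It follows that $|\chi_i|\le\eta:=1/17$ for all $i$, and so
\begin{equation}\label{close}
(1-\eta)\nu_k\le\nu^\circ_k\le(1+\eta)\nu_k,\qquad k=1,\ldots,N.
\end{equation}

Let $d_k\T$ be the $k$th row of $(I+\Omega W)^{-1}C$, and put $b_j=\Gamma_w^{-1}c_j$. Then $\partial\Gamma_w/\partial w_k=d_kd_k\T$ and $\partial q_j/\partial w_k=-(b_j\T d_k)^2$. The Karush--Kuhn--Tucker conditions give multipliers $\lambda_j\ge0$, which vanish unless $q_j=1+\varepsilon$, such that $\Lambda=\sum_j\lambda_jb_jb_j\T$ satisfies
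\begin{equation}\label{kkt}
d_k\T\Lambda d_k\le\nu_k^\circ\quad\mbox{for all }k,\qquad\mbox{with equality if }w_k>0 .
\end{equation}

Fix $j$ with $\lambda_j>0$. Put $v=(I+\Omega W)^{-1}Cb_j$, so that $v_k=b_j\T d_k$, and let $\kappa_j=v_j$. From $Cb_j=v+\Omega Wv$ we obtain
\[
q_j=c_j\T b_j=\kappa_j+(\Omega Wv)_j,\qquad q_j=b_j\T\Gamma_wb_j=v\T Wv+v\T W\Omega Wv .
\]
With $1_j$ denoting the $j$th coordinate vector, these identities give
\begin{equation}\label{two}
(1_j-Wv)\T\Omega(1_j-Wv)+v\T Wv=2\kappa_j+1-q_j\le2\kappa_j .
\end{equation}
The left side of (\ref{two}) is at least $\nu_j$. Indeed, $\nu_j$ is the maximum over $v'\in\R^N$ of
\[
\{2(1_j-Wv)\T v'-{v'}\T\Omega^{-1}v'\}+\{2v\T Wv'-{v'}\T Wv'\},
\]
and the two terms may be maximized separately. Hence
\[
0<\nu_j\le2\kappa_j,\qquad\sum_kw_k(b_j\T d_k)^2\le2\kappa_j .
\]

Let $\Lambda^+$ be the Moore--Penrose inverse. Since $b_j$ lies in the range of $\Lambda$, the Cauchy--Schwarz inequality, (\ref{close}) and (\ref{kkt}) give
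\[
\kappa_j^2\le(d_j\T\Lambda d_j)(b_j\T\Lambda^+b_j)\le2(1+\eta)\kappa_j\,b_j\T\Lambda^+b_j .
\]
Therefore $\sum_j\lambda_j\kappa_j\le2(1+\eta)\tr(\Lambda\Lambda^+)\le2(1+\eta)p$, where the sum is over $\lambda_j>0$. Using (\ref{close}) and (\ref{kkt}) again,
\[
(1-\eta)\sum_kw_k\nu_k\le\sum_kw_k\nu_k^\circ=\sum_j\lambda_j\sum_kw_k(b_j\T d_k)^2\le4(1+\eta)p .
\]
Now $\sum_kw_k\nu_k=\tr\{A(I+A)^{-1}\}$, so this trace is at most $9p/2$. By (\ref{traces}), Lemma \ref{round} applies with $\tau=9p/2$. Finally, $(1+3/\sqrt2)^2<10$. \hfill$\Box$

\pf{Theorem \ref{dr}}
Expectations refer to a new record, with the pilot sample held fixed. The letter $K$ denotes constants that may depend on $R$ but not on $n$.

\emph{(a) Pilot moments.} Let $\mathcal F$ consist of all $e_l$, all $b_l\T g_{j_l}$, and the components of $hu$ and $\delta\pi^{-1}(s-u)$. These functions and their derivatives in $\vartheta$ are bounded by $K/\rho$. Also $\log|\mathcal F|\le K\{\log|\J_\rho|+\log(1/\rho)\}$ for large $n$. Hoeffding's inequality, a union bound, C3 and C4 give
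\begin{equation}\label{zeta}
\zeta:=\max_{f_1,f_2\in\mathcal F}|\Pm(f_1f_2)-E(f_1f_2)|=O_p\{\rho^{-2}(\log|\mathcal F|/m)^{1/2}\}=o_p(\rho^2).
\end{equation}
If $\|\tilde D\|>\rho^2$, then for every $k\in\R^r$ the vector $B\T k$ minimizes
\begin{equation}\label{ridge}
\Pm\{k\T\delta\pi^{-1}(s-u)-v\T G\}^2+\rho^2\|v\|^2
\end{equation}
over $v$. Comparison with $v=0$ shows that $\|B\|\le K/\rho$. In all cases, therefore, $\varphi$ and its first two derivatives are bounded by $K/\rho^2$. Define
\[
\varphi^c=\varphi-E(\partial\varphi/\partial\theta\T)\{E(\partial U/\partial\theta\T)\}^{-1}U,\qquad V_n=\cov(\varphi^c),\qquad\Sigma_n=(F\T V_n^{-1}F)^{-1}.
\]

\emph{(b) Correct regression model.} Here $E(s-u|x,\delta)=0$, so $\|\tilde D\|\le K\zeta$. By (\ref{zeta}), $B=0$ with probability tending to one. On that event $\varphi=\varphi_2$, $E(\varphi)=0$ and $E(\partial\varphi/\partial\beta\T)=F$. By C1 and C2, $K^{-1}I\le V_n\le KI$.

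\emph{(c) Correct propensity model.} For all $\beta$ and $\alpha$, $E\{\varphi(t,\beta,\gamma^*,\alpha)|z\}=s(z,\beta)$. Hence $E(\varphi)=0$, $E(\partial\varphi/\partial\beta\T)=F$ and $E(\partial\varphi/\partial\alpha\T)=0$. For every $\gamma$, the functions $\varphi(t,\beta^*,\gamma,\alpha^*)$ and $U_1(t,\gamma)$ have mean zero when $\delta$ is generated from $\pi(x,\gamma)$. Differentiating gives
\[
E(\partial\varphi/\partial\gamma\T)=-E(\varphi U_1\T),\qquad E(\partial U_1/\partial\gamma\T)=-E(U_1U_1\T).
\]
Thus $\varphi^c$ is the residual from the projection of $\varphi$ on $U_1$, and
\begin{equation}\label{vn}
E(ss\T)\le V_n\le E(\varphi\varphi\T).
\end{equation}

We next show that, uniformly over $\|k\|\le K$ and $\|v\|\le K\rho^{-1/2}$,
\begin{equation}\label{oracle}
E(k\T\varphi)^2\le E(k\T\varphi_2-v\T G)^2+o_p(1).
\end{equation}
Since $\varphi_2=\delta\pi^{-1}(s-u)+u$ and $E(G|x)=0$, we have $\|E(\varphi_2G\T)-\tilde D\|\le K\zeta$. By (\ref{zeta}), uniformly over $\|k\|\le K$ and $\|v\|\le K/\rho$,
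\[
E(k\T\varphi_2-v\T G)^2=E(k\T\varphi_2)^2-2k\T\tilde Dv+v\T\Pm(GG\T)v+o_p(1).
\]
If $\|\tilde D\|>\rho^2$, then (\ref{oracle}) follows from the minimization of (\ref{ridge}), since the penalty at $v$ is at most $K\rho$. Otherwise $\varphi=\varphi_2$ and $|k\T\tilde Dv|\le K\rho^{3/2}$, so (\ref{oracle}) holds again. Taking $v=0$ and using (\ref{vn}) gives $K^{-1}I\le V_n\le KI$ with probability tending to one.

Now fix a unit vector $c\in\R^p$ and an index $j\in\J(R)$. The bounds below are uniform in both. Put $k^\circ=V(\xi_j)^{-1}F\Sigma(\xi_j)c$ and $b^\circ=B_j\T k^\circ$. By (\ref{sand}), these vectors are bounded. They satisfy
\[
F\T k^\circ=c,\qquad E({k^\circ}\T\varphi_1-{b^\circ}\T g_j)^2=c\T\Sigma(\xi_j)c .
\]
For large $n$, some candidate $e_l$ therefore has $\|k_l-k^\circ\|\le K\rho$ and $E(e_l^2)\le c\T\Sigma(\xi_j)c+K\rho$.

With probability tending to one, $\tilde F=F+o_p(1)$ has rank $p$ and $10p\zeta\le\rho/2$. Let $T$ be the matrix obtained in Step 1, and put $v=Tc_l$ and $k=\sum_iv_ik_i$. By Theorem \ref{alg} and the inequality in Remark \ref{stable},
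\[
E(v\T e)^2+\frac\rho2\|v\|^2\le v\T\{\Pm(ee\T)+\rho I\}v\le(1+\rho)\{\Pm(e_l^2)+\rho\}\le c\T\Sigma(\xi_j)c+K\rho .
\]
Thus $\|v\|\le K\rho^{-1/2}$. Also $\|k\|\le K$, because $E(v\T e|z)=k\T s$. The identity $C\T v=c_l$ reads $\tilde F\T k=\tilde F\T k_l$, so $F\T k=c+o_p(1)$. Furthermore,
\[
v\T e=k\T\varphi_2+k\T hu-\sum_iv_ib_i\T g_{j_i}
\]
has the form appearing on the right of (\ref{oracle}). Using $F\Sigma_nF\T\le V_n$, (\ref{vn}) and (\ref{oracle}), we conclude that
\begin{equation}\label{final}
c\T\Sigma_nc\le k\T V_nk+o_p(1)\le E(v\T e)^2+o_p(1)\le c\T\Sigma(\xi_j)c+o_p(1).
\end{equation}

\emph{(d) Asymptotic normality.} Suppose that either model is correct. Condition on a pilot sample in the event, of probability tending to one, described in (b) or (c). By C1--C3,
\[
\hat\theta-\theta^*=-\{E(\partial U/\partial\theta\T)\}^{-1}\,\Pb U(\cdot,\theta^*)+O_p(n^{-1}).
\]
The bounds in (a) give $\hat F-F=O_p(\rho^{-2}n^{-1/2})$ and $\hat V-V_n=O_p(\rho^{-4}n^{-1/2})$. Both are $o_p(1)$ by C4, so $\hat\Sigma=\Sigma_n+o_p(1)$. A Taylor expansion gives
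\[
\Pb\varphi(\cdot,\hat\beta_{RRZ},\hat\theta)=\Pb\varphi^c(\cdot,\vartheta^*)+F(\hat\beta_{RRZ}-\beta^*)+O_p(\rho^{-2}n^{-1}).
\]
It follows that
\[
\hat\beta-\beta^*=-\Sigma_nF\T V_n^{-1}\,\Pb\varphi^c(\cdot,\vartheta^*)+o_p(n^{-1/2}).
\]
The summands are conditionally independent, with mean zero and covariance $\Sigma_n$. They are bounded by $K\rho^{-2}=o(n^{1/2})$. The Lindeberg theorem and $m/n\to0$ prove (i). Part (ii) follows from (\ref{final}).

If both models are correct, then $E(\partial\varphi_2/\partial\theta\T)=0$. By (b), with probability tending to one, $\Sigma_n=[F\T\{E(\varphi_2\varphi_2\T)\}^{-1}F]^{-1}$. This is the bound $\Sigma_0$, which proves (iii). \hfill$\Box$

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Batson, J., Spielman, D. A. \& Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 1704--1721.

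Bhaskara, A., Mahabadi, S. \& Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. arXiv:2310.00175.

Breusch, T., Qian, H., Schmidt, P. \& Wyhowski, D. (1999). Redundancy of moment conditions. \emph{J. Econometrics} 91, 89--111.

Cao, W., Tsiatis, A. A. \& Davidian, M. (2009). Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. \emph{Biometrika} 96, 723--734.

Chan, K. C. G. \& Yam, S. C. P. (2014). Oracle, multiple robust and multipurpose calibration in a missing response problem. \emph{Statist. Sci.} 29, 380--396.

Chen, X., Hong, H. \& Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. \emph{Ann. Statist.} 36, 808--843.

Fazel, M., Hindi, H. \& Boyd, S. P. (2003). Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. \emph{Proc. American Control Conference}, 2156--2162.

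Han, P. \& Wang, L. (2013). Estimation with missing data: beyond double robustness. \emph{Biometrika} 100, 417--430.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.

Hazan, E. \& Karnin, Z. (2016). Volumetric spanners: an efficient exploration basis for learning. \emph{J. Mach. Learn. Res.} 17(119), 1--34.

Kiefer, J. \& Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 363--366.

Liu, T., Yuan, X., Li, Z. \& Liu, A. (2016). An efficient and doubly robust empirical likelihood approach for estimating equations with missing data. arXiv:1612.00922.

Qin, J. \& Lawless, J. (1994). Empirical likelihood and general estimating equations. \emph{Ann. Statist.} 22, 300--325.

Qin, J., Zhang, B. \& Leung, D. H. Y. (2009). Empirical likelihood in missing data problems. \emph{J. Amer. Statist. Assoc.} 104, 1492--1503.

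Robins, J. M. \& Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statist. Med.} 16, 285--319.

Robins, J. M., Rotnitzky, A. \& Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.

Rotnitzky, A., Lei, Q., Sued, M. \& Robins, J. M. (2012). Improved double-robust estimation in missing data and causal inference models. \emph{Biometrika} 99, 439--456.

Rubin, D. B. \& van der Laan, M. J. (2008). Empirical efficiency maximization: improved locally efficient covariate adjustment in randomized experiments and survival analysis. \emph{Int. J. Biostat.} 4, Article 5.

Tan, Z. (2010). Bounded, efficient and doubly robust estimation with inverse weighting. \emph{Biometrika} 97, 661--682.

\endgroup
\end{document}
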